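# Which Groups to Query: A General Converse and the Second-Order Limit of Active De-anonymization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker holds a noisy scan of a membership graph with $m$ users and $n$ groups, and queries an anonymous victim until she is identified. We determine how much the attacker gains by consulting the scan when choosing its queries. First, we consider any network with independent users, allowing arbitrary correlation among a user's memberships and noise with memory. No attack with $t$ queries outperforms an information threshold rule whose query order ignores the scan, up to a shift of $\log(t\log n)+O(1)$ in the threshold. This gives a general capacity formula. Second, for i.i.d. memberships and persistent noise, we find the minimum expected number of queries through its second-order term, for every prior and all $(\log m)^3\le n\le e^m$. Except in a balanced case, the scan saves an unbounded number of queries when the prior is uniform. The saving is given by the capacity of an asynchronous channel.

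## I. Introduction

A person's group memberships often identify her, and a website may be able to test them one at a time. Wondracek et al. [1] built an attack on this fact. The attacker scans the public member lists of a social network, probes a visitor's browser history for group pages, and matches the answers against the scan. Visits are short, so the visitor's risk depends on how many queries the *best* attack needs. A privacy guarantee therefore requires a converse that covers every way of choosing groups.

Shirani, Garg and Erkip gave a stochastic model for this attack in [2] and introduced the information threshold strategy (ITS) in [3]. For i.i.d. memberships, the ITS uses at most $H(J)/I(U;Y)+O(\log\log m)$ queries on average. Here $J$ is the victim, $U$ is a scanned membership bit and $Y$ is the response. Later work analyzed threshold attacks for preferential attachment, block and power-law networks [4], [5].

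Much less is known in the converse direction. The converse in [3] reduces an attack to a feedback code. Its remainder, $O(\log m)$, is as large as its main term. Moreover, a feedback encoder may choose its input distribution, so bounds for such codes [6]–[8] involve the channel capacity and not $I(U;Y)$. Converses for passive matching [9] fix the observed attributes in advance. Algorithms for a given graph [10] approximate the optimum without evaluating it. The difficulty is that an active attacker can search all $n$ groups, at every step, for one that suits its current suspects.

This paper resolves that difficulty in two settings.

*Arbitrary networks with independent users.* Call a query order *blind* if it does not depend on the scan. Let $S_t$ be the best success probability with $t+1$ queries. Let $B_t(\gamma)$ be the largest probability, over blind orders, that the victim's information value after $t$ queries is at least $\gamma$. Theorems 1 and 3 give, for all $\gamma\ge0$,
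$$B_t(\gamma)-e^{-\gamma}\le S_t\le B_t\big(-\gamma-\log(t\log n)\big)+4e^{-\gamma/2}.\tag{1}$$
No stationarity or independence across groups is assumed. The shift $\log(t\log n)$ is optimal up to $\log\log t+O(1)$.

*I.i.d. networks.* Suppose that repeating a query repeats its answer, and put $\Lambda=\log\log m+\log\log n$. Theorems 2 and 4 show that the minimum expected number of queries is
$$\bar Q=\frac{H(J)}{I(U;Y)}-\mathbb E\,\Gamma(a_J,b_J)+O(\sqrt\Lambda\log\Lambda).\tag{2}$$
Here $\Gamma$ is an explicit single-letter function, $a_J$ measures how many suspects a choice of group can control, and $b_J$ measures the uncertainty in the time at which the victim becomes a suspect. For a uniform prior and $n$ polynomial in $m$, the second term is $-\Gamma(1,\frac12)\log\log m$. For $n=\exp(m^\alpha)$ it changes the leading constant.

Several tools come from elsewhere. Theorem 1 is the usual threshold argument [3], [6]. Theorem 3 applies the mutual information bound on selection bias [11], [12] under an auxiliary measure, and the resulting capacity formula has the form of Verdú and Han's [13]. The function $\Gamma$ is built from the asynchronous capacity of Chandar, Tchamkerten and Tse [14].

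Section II gives the model, Section III the strategies, and Section IV the converses. Section V concludes. All proofs are in the Appendix.

## II. Problem Formulation

Logarithms are natural, and $z^+=\max(z,0)$.

**Definition 1.** A *network* has $n\ge3$ groups and independent, finitely valued records $G=(G_1,\dots,G_m)$. The victim $J$ is independent of $G$, with $\mathbb P(J=j)=\pi_j>0$. The other users are *impostors*. A *history* $h=(x_1,y_1,\dots,x_t,y_t)$ lists queried groups and their responses, which lie in a finite set. Given $G$, $J=j$ and the history $h$, a query of group $x$ returns $y$ with probability $K_j(y\mid h,x,G_j)$.

The record $G_j$ is user $j$'s row of the scanned graph. Her true memberships and hidden attributes are averaged into the kernel $K_j$. The model of [3] is a special case.

**Definition 2.** An *attack* knows the model and $G$, and chooses queries adaptively. A group membership (GM) query is answered as above. A user identity (UID) query asks whether $J=j$. It is answered without noise and does not affect GM responses. Let $Q$ count all queries up to and including the successful UID query. Optimizing over attacks, define
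$$\bar Q=\inf\mathbb E\,Q,\qquad S_t=\sup\mathbb P(Q\le t+1).$$

Randomization improves neither quantity, so the converses consider deterministic attacks.

**Definition 3.** An *order* is a rule $\omega(G,h)$ that selects the next group. It is *blind* if it does not depend on $G$. We write $h_t$ for the history after $t$ GM queries.

A blind order may use the model and past responses. Every attack induces an order: run it with all UID queries answered negatively, record its GM queries, and continue arbitrarily if they run out.

**Definition 4.** The *information value* of user $j$ is $\log v_j(h)$, where
$$L_j(h)=\prod_{s}K_j(y_s\mid h_{s-1},x_s,G_j),\qquad R(h)=\sum_j\pi_j\,\mathbb E L_j(h),\qquad v_j(h)=\frac{\pi_jL_j(h)}{R(h)}.$$
The victim's *information density* is $\imath_t=\log\big(L_J(h_t)/R(h_t)\big)$.

Histories with $R(h)=0$ do not occur. For every other fixed $h$, we have $\sum_j\mathbb Ev_j(h)=1$.

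Given an order, let $\bar{\mathbb P}$ be the measure under which $G$ keeps its law, but the response to $x$ after $h$ is $y$ with probability $R(hxy)/R(h)$. Then, for every function $f$,
$$\mathbb Ef(G,J,h_t)=\bar{\mathbb E}\sum_jv_j(h_t)f(G,j,h_t).\tag{3}$$

**Definition 5.** In an *i.i.d. network*, the $mn$ scanned bits are independent Bernoulli$(p)$ variables, $0<p<1$. A group in which the victim's scanned bit is $U$ returns a binary response $Y$ with law $W_U$, independently across groups. The noise is *persistent*: a repeated query returns the same answer. We assume that $I(U;Y)>0$ and that $Y$ is not a function of $U$.

This is the model of [3] for attacks that query each group at most once, as the ITS does. When only the scan is noisy, it is the model of [3] without restriction. The last assumption provides a response $y^*$ for which $W_0(y^*)$ and $W_1(y^*)$ are positive and distinct.

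## III. The Information Threshold Strategies

### A. Blind orders

For any network, define
$$B_t(\gamma)=\max_{\text{blind}}\mathbb P\big(\log v_J(h_t)\ge\gamma\big),\qquad \tau^+=\min\{t:\log v_J(h_t)\ge0\}.$$
The attacker follows a blind order and uses the scan only to compute information values.

**Theorem 1.** *For every network, every $t\ge1$ and every $\gamma$,*
$$S_t\ge B_t(\gamma)-e^{-\gamma},\qquad \bar Q\le\inf_{\text{blind}}\mathbb E\tau^++2.$$

*Proof.* See Appendix A.

### B. The steered strategy

Consider an i.i.d. network. For $q\in[0,1]$, let $W_q=(1-q)W_0+qW_1$, and let $I(q)$ be the mutual information for a Bernoulli$(q)$ input. Put
$$d_u=D_{\rm KL}(W_u\|W_p)>0,\qquad D(q)=(1-q)d_0+qd_1,\qquad I=I(p)=D(p).$$

**Definition 6.** For $a,b\ge0$, let
$$T(a,b)=\min\{r\ge0:\ rI(q)\ge a\text{ and }rD(q)\ge a+b\text{ for some }q\},$$
$$\Gamma(a,b)=\frac{a+b}{I}-T(a,b).$$

The ratio $a/T(a,b)$ is the capacity in [14, eq. (10)] for sending $a$ nats at one of $e^b$ unknown times, when the idle channel emits $W_p$.

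The function $I(\cdot)$ is concave and $D(\cdot)$ is affine. Mixing $q$ and $p$ with weights $r$ and $\xi/I$ therefore shows that, for $\xi\ge0$,
$$rI(q)\ge a-\xi,\quad rD(q)\ge a+b-\xi\quad\Longrightarrow\quad r\ge T(a,b)-\xi/I.\tag{4}$$
In particular, $T$ and $\Gamma$ are Lipschitz. Both are homogeneous of degree one.

If $d_0=d_1$, which means that $p$ achieves capacity, then $\Gamma\equiv0$. Otherwise $I(\cdot)$ and $D(\cdot)$ have the same nonzero derivative $d_1-d_0$ at $p$, so $\Gamma(a,b)>0$ whenever $a+b>0$.

**Definition 7.** Let $\eta_j=\log(1/\pi_j)$. The *class* of user $j$ is $k_j=\lfloor\sqrt{\eta_j}\rfloor+1$, and $w_k=\mathbb P(k_J=k)$. With $\bar a=\log\log n$, put
$$a_j=\min(\eta_j,\bar a),\qquad b_j=\log\frac{k_j}{w_{k_j}},\qquad Q^\circ=\frac{H(J)}{I}-\mathbb E\,\Gamma(a_J,b_J).$$

The idea of the strategy is as follows. Among $n$ groups, the attacker can find one with prescribed bits for about $\log n=e^{\bar a}$ users. It can thus assign codewords to its leading suspects while everyone else's bits stay Bernoulli$(p)$. A victim of class $k$ becomes a suspect at a time spread over about $k$ steps. She then in effect transmits her index among the suspects, at a time the attacker does not know.

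We now give the details. Call $j$ *regular* if $k_j\le2\sqrt{\log m}+1$ and $b_j\le3\Lambda$. Set
$$t_0=\lceil(\log m)^{5/4}\rceil,\qquad r_0=\lceil5\Lambda/I\rceil,\qquad \delta=\sqrt\Lambda\log\Lambda,\qquad i_{\max}=\max_{u,y}\log\frac{W_u(y)}{W_p(y)},$$
$$\kappa=\Big\lfloor\frac{\log n}{-4\log\min(p,1-p)}\Big\rfloor,\qquad \mathcal T_k=\{t\ge0:|It-k^2|\le\Lambda^2k\}.$$
For regular $j$, let $q_j$ attain $T(a_j+\delta,b_j)$, and let $r_j=\lceil T(a_j+\delta,b_j)\rceil\le r_0$. Take $t_0$ disjoint batches of $\lfloor\sqrt n\rfloor$ groups from the first half of the groups.

1. *Enrollment.* Let $\nu_j$ be the first $t\ge0$ with $\log v_j(h_t)\ge-\ell'_j$, where $\ell'_j=\bar a+b_j-10\log\Lambda$. A regular user with $k_j\le\Lambda^3$ enrolls at time $\nu_j$. Any other regular user enrolls then only if $\nu_j\in\mathcal T_{k_j}$ and $y^*$ has appeared at least $W_p(y^*)\nu_j/2$ times. An enrolled user is *active* for the next $r_j$ steps.

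2. *Choice of group.* At step $t$, draw an independent Bernoulli$(q_j)$ bit for each active $j$. Query the first group in batch $t$ whose scanned bits match these. Write $U_{j,t}$ for user $j$'s bit in that group.

3. *UID queries.* Query $j$ at the end of her active period if, summing over that period,
$$\sum_t\log\frac{W_{U_{j,t}}(Y_t)}{W_{q_j}(Y_t)}\ge a_j\quad\text{and}\quad\sum_t\log\frac{W_{U_{j,t}}(Y_t)}{W_p(Y_t)}\ge a_j+b_j.\tag{5}$$
Also query any user when her information value first reaches $r_0i_{\max}$. Negative answers do not alter steps 1 and 2.

4. *Fallback.* Abort if more than $\kappa$ users are active, if no group matches, or if the batches run out. Then restart on the second half of the groups, in a fixed order and with the uniform prior. Query each user whose information value reaches $0$. If these groups run out, query all users.

**Theorem 2.** *In an i.i.d. network with $(\log m)^3\le n\le e^m$ and any prior, the steered strategy satisfies*
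$$\mathbb EQ\le Q^\circ+C\sqrt\Lambda\log\Lambda$$
*for all $m\ge m_0$. The constants $C$ and $m_0$ depend only on $(p,W)$.*

*Proof.* See Appendix B.

## IV. Converse Theorems

### A. Arbitrary networks

Let $\tau^-=\min\{t\ge1:\log v_J(h_t)\ge-\log(t^5\log n)\}$.

**Theorem 3.** *For every network, every $t\ge1$ and every $\gamma\ge0$,*
$$S_t\le B_t\big(-\gamma-\log(t\log n)\big)+4e^{-\gamma/2},\qquad \bar Q\ge\inf_{\text{blind}}\mathbb E\tau^--5.$$

*Proof.* See Appendix C.

The blind order in the proof is explicit. It is the given attack's own order, run on an independently generated scan.

**Remark 1.** The shift is nearly optimal. Take noiseless responses, Bernoulli$(t^{-2})$ memberships, $n=t^{4k}$ with $1\le k\le t$, and $m=k\lfloor t/2\rfloor$ equally likely users. A group equals a prescribed set of at most $k$ users with probability at least $t^{-2k}/2$. So, with probability tending to one, the graph contains the at most $2m$ groups needed to scan blocks of $k$ users and then bisect a block. Hence $S_t\to1$.

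A blind order receives only negative responses with probability at least $1-1/t$, and then $v_J(h_t)\le2/m$. Since $m\ge t\log n/(12\log t)$, the shift cannot be reduced by more than $\log\log t+O(1)$.

For the next two corollaries, take for each $t$ a network model whose users share one record law and one kernel. Assume $\log\log n=o(t)$, and let there be $m=\lceil e^{\rho t}\rceil$ equally likely users. The *de-anonymization capacity* is the supremum of the rates $\rho\ge0$ for which $S_t\to1$.

**Corollary 1.** *The de-anonymization capacity equals the supremum, over sequences of blind orders, of*
$$\sup\{\rho:\ \mathbb P(\imath_t\ge\rho t)\to1\}.$$

As an example with correlated memberships, give each user an i.i.d. hidden type $\theta$, such as a community or a privacy setting. Give each group a known kind $c$, with at least $t$ groups of each kind. Types and kinds range over fixed finite sets. Given $\theta$, the pairs (scanned bit, persistent response) are independent across groups, with fixed laws $P_{\theta,c}$ and mutual informations $I_{\theta,c}$. Call two types equivalent if their response marginals agree for every $c$.

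**Corollary 2.** *In this model, for all but finitely many $\rho>0$,*
$$\lim_{t\to\infty}S_t=\sum_A\max_\alpha\ \mathbb P\Big(\theta\in A,\ \sum_c\alpha_cI_{\theta,c}>\rho\Big),$$
*where $A$ ranges over equivalence classes of types and $\alpha$ over distributions on kinds.*

So an asymptotically optimal attack learns the victim's equivalence class and then queries a fixed mixture of kinds. Both corollaries are proved in Appendix C.

### B. I.i.d. networks

**Theorem 4.** *Under the assumptions of Theorem 2, every attack satisfies*
$$\mathbb EQ\ge Q^\circ-C\sqrt\Lambda\log\Lambda.$$
*Consequently (2) holds, uniformly in the prior and in $n$.*

*Proof.* See Appendix D.

**Corollary 3.** *Fix $\beta>0$ and $0<\alpha\le1$, and let $m\to\infty$.*

1. *If $n=\lceil m^\beta\rceil$ and $J$ is uniform, then $\bar Q=\frac{\log m}{I}-\big(\Gamma(1,\tfrac12)+o(1)\big)\log\log m$.*
2. *If $n=\lceil m^\beta\rceil$ and $\pi_j\propto1/j$, then $\bar Q=\frac{H(J)}{I}-\big(\Gamma(1,1)+o(1)\big)\log\log m$.*
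3. *If $n=\lfloor\exp(m^\alpha)\rfloor$ and $J$ is uniform, then $\bar Q\sim\Big(\frac{1-\alpha}{I}+\frac{\alpha}{\max_qI(q)}\Big)\log m$.*

*Proof.* See Appendix E.

**Remark 2.** Under persistent noise and a uniform prior, the leading constant $1/I$ asserted in [3] is therefore correct when $\log\log n=o(\log m)$. By part 3, it fails for some $n$ unless $d_0=d_1$. The steered strategy never repeats a group, so this failure also occurs when repeated queries receive fresh noise.

## V. Conclusion

With independent users, consulting the scan to choose queries is worth at most $\log(t\log n)+O(1)$ nats. Finding the best attack thus reduces to maximizing the information density of a single user. For i.i.d. networks with persistent noise, the value of the scan is given by (2).

Two cases are not settled here. Theorem 3 needs independent records, so it does not directly cover the growth models of [4], [5]. Theorems 1–3 remain valid when repeated queries receive fresh noise, but Theorem 4 is proved only for persistent noise.

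## Appendix

### A. Proof of Theorem 1

Fix a blind order, and let $A_j$ be the event that $v_j(h_s)\ge e^\gamma$ for some $s\le t$. Under $\bar{\mathbb P}$, the history is independent of $G$. Given the history, $A_j$ depends only on $G_j$. By (3) and the independence of the records,
$$\mathbb P(A_j,\,J\ne j)=\bar{\mathbb E}\Big[\mathbf 1_{A_j}\sum_{i\ne j}v_i(h_t)\Big]\le\bar{\mathbb P}(A_j)\le\pi_je^{-\gamma}.$$
The last step is the maximal inequality for the nonnegative $\bar{\mathbb P}$-martingale $v_j(h_s)$. Hence the expected number of impostors whose information value ever reaches $\gamma$ is at most $e^{-\gamma}$.

For the first bound, make $t$ GM queries and then query the user with the largest value. For the second, query each user when her value first reaches $0$. ∎

### B. Proof of Theorem 2

Here and in Appendix D, $m$ is large, and $c,C>0$ depend only on $(p,W)$. Note that $\log\log m\le\Lambda\le2\log m$. Let $\mathcal R$ be the event that $J$ is regular. We begin with three facts used in both proofs.

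**Fact 1.** *We have $\mathbb P(\mathcal R^c)\le C(\log m)^{-2}$. The variable $\zeta=b_J\mathbf 1\{\eta_J\le5\Lambda\}$ has mean at most $C\log\Lambda$. For any levels with $|\ell_j-\bar a-b_j|\le10\log\Lambda$,*
$$Q^\circ=\mathbb E\Big[\frac{(\eta_J-\ell_J)^+}{I}+T(a_J,b_J);\ \mathcal R\Big]+O(\log\Lambda).\tag{6}$$

*Proof.* A user with $k_j>2\sqrt{\log m}+1$ has $\pi_j<m^{-4}$. Every other irregular class has $w_k<k(\log m)^{-3}$. Summing gives the first claim, and also $\mathbb E[1+\eta_J;\mathcal R^c]\le C$. The second claim holds because $\mathbb E\zeta\le\sum_{k\le C\sqrt\Lambda}w_k\log(k/w_k)$.

By definition, $Q^\circ=\mathbb E[(\eta_J-a_J-b_J)/I+T(a_J,b_J)]$. Since $a_j+b_j\le3(1+\eta_j)$, irregular victims contribute $O(1)$. On $\mathcal R$, the quantities $\eta_J-a_J-b_J$ and $(\eta_J-\bar a-b_J)^+$ differ by at most $\zeta$. ∎

**Fact 2.** *Suppose that no group is repeated. From a stopping time at which the victim's information value is $z\ge0$ below a level, the expected number of further GM queries made before she reaches that level is at most $C(1+z)$. This also holds conditionally on $G$ and $J$.*

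*Proof.* Given her scanned bits and the past, her increments are bounded and have mean at least $\min(d_0,d_1)>0$. Apply optional stopping. ∎

**Fact 3.** *Let the victim $j$ be regular, of class $k$, and let her pairs $(U_t,Y_t)$ form an infinite i.i.d. sequence with $U_t\sim$ Bernoulli$(p)$. For $|\ell|\le5\Lambda$, let $\tau$ be the first $t\ge0$ with $\imath_t\ge\eta_j-\ell$. Then*
$$I\,\mathbb E\tau=(\eta_j-\ell)^++O(1),\qquad \mathbb E(I\tau-k^2)^2\le C(k+\Lambda)^2,\qquad \mathbb E(\tau-t_0)^+\le C.$$

*Proof.* We have $\imath_\tau=(\eta_j-\ell)^++O(1)=k^2+O(k+\Lambda)$. Wald's identities give $\mathbb E\imath_\tau=I\,\mathbb E\tau$ and $\mathbb E(\imath_\tau-I\tau)^2\le C\,\mathbb E\tau$. Hoeffding's inequality gives $\mathbb P(\tau>t)\le e^{-ct}$ for $t\ge t_0$. ∎

*Step 1: an ideal process.* Fix $J$. Consider a process that runs forever and never aborts. At each step the users independently draw bits, Bernoulli$(q_j)$ if active and Bernoulli$(p)$ otherwise, and $Y_t$ is generated from the victim's bit.

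In the real attack, each batch is fresh and the selection examines only active rows. So the real attack can be coupled to agree with the ideal process until it aborts.

The victim's bits and the responses evolve without reference to the impostors. Condition on these two entire sequences, and write $\mathbb P^y$ for the conditional law. Under $\mathbb P^y$ the impostors are independent, and each draws her bits by the rule above from the fixed responses $y$.

*Step 2: few impostors enroll at any one time.* Fix an impostor $j$ of class $k$ and a time $s$. Let $\mathbb P_*$ make her first $s$ bits independent, with the posterior laws of $U$ given $Y=y_t$. Its density with respect to i.i.d. Bernoulli$(p)$ bits is $v_j(h_s)/\pi_j$. Therefore
$$\mathbb P^y(\nu_j=s)\le\pi_je^{\ell'_j}\,\mathbb P_*(\nu_j=s),\qquad\text{and}\qquad\sum_{j:k_j=k}\pi_je^{\ell'_j}=k\Lambda^{-10}\log n.$$
The classes $k\le\Lambda^3$ thus contribute at most $\Lambda^{-4}\log n$ expected enrollments at time $s$.

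A class $k>\Lambda^3$ can enroll at $s$ only if $s\in\mathcal T_k$. This holds for at most $2\Lambda^2+1$ classes and implies $s\ge k^2/(2I)$. Enrollment then requires at least $ck^2$ occurrences of $y^*$.

Given the bits at the other positions, $\log v_j(h_s)$ under $\mathbb P_*$ is an affine function, with fixed nonzero slope, of a binomial variable. That variable has at least $ck^2$ trials and a fixed parameter in $(0,1)$. The event $\nu_j=s$ confines $\log v_j(h_s)$ to an interval of length $i_{\max}$, so $\mathbb P_*(\nu_j=s)\le C/k$. Altogether, for every $y$ and $s$,
$$\mathbb E^y\#\{\text{impostors enrolling at time }s\}\le2\Lambda^{-4}\log n.\tag{7}$$

*Step 3: aborts are rare.* By (7), the number of active impostors at a given step is a sum of independent indicators with mean $\mu\le C\Lambda^{-3}\log n$. It reaches $\kappa$ with probability at most $(e\mu/\kappa)^\kappa\le n^{-2}$.

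With at most $\kappa$ active users, each group matches with probability at least $n^{-1/4}$. A batch then has no match with probability at most $n^{-2}$.

By Azuma's inequality and the positive drift, a regular victim's value reaches $r_0i_{\max}$ before step $t_0$, except with probability $e^{-ct_0}$. Hence, including irregular victims, the attack aborts with probability at most $C(\log m)^{-2}$.

The fallback uses fresh groups. By Appendix A, Wald's identity and symmetry among users, its expected cost for any victim is at most $C\log m+me^{-cn}$. Its contribution to $\mathbb EQ$ is therefore $O(1)$. The at most $t_0$ steps spent on irregular victims also contribute $O(1)$.

*Step 4: few UID queries fail.* We bound the expected number of impostors queried in the ideal process. There are four cases.

- *The value reaches $r_0i_{\max}$.* Under $\mathbb P^y$, the product of $W_{U_{j,t}}(y_t)/W_p(y_t)$ over $j$'s inactive steps is a martingale of mean one. Her active steps contribute a factor of at most $e^{r_0i_{\max}}$. So this case has probability at most $\pi_j$.

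- *The tests (5) are passed and $a_j=\eta_j$.* Under $\mathbb P^y$, an enrolled impostor passes the first test with conditional probability at most $e^{-a_j}$, by Markov's inequality. Here this equals $\pi_j$.

- *They are passed, $a_j=\bar a$, and $j$'s active period meets the victim's.* Then $|\nu_j-\nu_J|\le r_0$. By (7) and the first test, the expected number of such users is at most $(2r_0+1)\cdot2\Lambda^{-4}\le1$.

- *They are passed, $a_j=\bar a$, and the victim is inactive throughout $j$'s active period.* Work under the law given $J$ only. At a step where the victim is inactive, $Y_t$ has law $W_p$ given the past and $U_{j,t}$. So the product over $j$'s active period of $\mathbf 1\{J\text{ inactive at }t\}\,W_{U_{j,t}}(Y_t)/W_p(Y_t)$ has conditional mean at most one. Also, $j$ enrolls with probability at most $\pi_je^{\ell'_j}$. By the second test, this case has probability at most $\pi_je^{\ell'_j-\bar a-b_j}\le\pi_j$.

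The expected number of failed UID queries is thus at most $4$.

*Step 5: the victim is found quickly.* Let $J$ be regular. Fact 3 gives $\mathbb E\nu_J\le(\eta_J-\ell'_J)^+/I+C$. If $k_J>\Lambda^3$, Fact 3 and Chebyshev's inequality give $\mathbb P(\nu_J\notin\mathcal T_{k_J})\le C\Lambda^{-4}$. The condition on $y^*$ fails at some time in $\mathcal T_{k_J}$ with probability at most $Ce^{-c\Lambda^6}$, by Hoeffding's inequality.

Once she enrolls, each sum in (5) has at most $r_0$ i.i.d. terms, and its mean exceeds its threshold by at least $\delta$. The terms are bounded below by $-C$ and have second moments at most $C$, uniformly in $q_J$. A Chernoff bound, using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, shows that each test fails with probability at most $e^{-c\delta^2/r_0}\le1/\Lambda$.

If she fails to enroll or fails a test, her information value at that moment is at least $-C\Lambda$. By Fact 2, it reaches $r_0i_{\max}$ within $C\Lambda$ further steps on average. These failures therefore cost $O(1)$.

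Finally, (4) gives $r_J\le T(a_J,b_J)+\delta/I+1$. Adding all contributions and using (6) proves the theorem. ∎

### C. Proofs of Theorem 3 and Corollaries 1 and 2

Fix an attack with induced order $\omega$, and fix $\lambda>0$. Put
$$F(G,h)=\sum_jv_j(h)\mathbf 1\{v_j(h)<\lambda\}.$$
If $Q\le t+1$, then $J$ lies in a list of at most $t+1$ users determined by $(G,h_t)$. By (3), the probability that $J$ is on this list and $v_J(h_t)<\lambda$ is at most $\lambda(t+1)$. Also by (3), $\mathbb P(v_J(h_t)<\lambda)=\bar{\mathbb E}F(G,h_t)$. Hence
$$\mathbb P(Q>t+1)\ge\bar{\mathbb E}F(G,h_t)-\lambda(t+1).\tag{8}$$

Under $\bar{\mathbb P}$ and given $G$, each history consistent with $\omega$ has probability $R(h)$. The weights $n^{-t}R(h)$ form a probability distribution on all histories of length $t$. Comparing these two distributions shows that the mutual information between $G$ and $h_t$ under $\bar{\mathbb P}$ is at most $t\log n$.

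Let $G'$ be an independent copy of $G$. For fixed $h$, the summands of $F(G',h)$ are independent and nonnegative. Their second moments sum to at most $\lambda\sum_j\mathbb Ev_j(h)=\lambda$. So for $s>0$,
$$\log\mathbb Ee^{-sF(G',h)}\le-s\,\mathbb EF(G',h)+s^2\lambda/2.$$
Apply the inequality $\mathbb E_\mu f\le D_{\rm KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^f$ with $f=-sF(\cdot,h)$, where $\mu$ is the law of $G$ given $h_t=h$ and $\mu'$ is its prior law. Averaging over $h$ gives
$$\bar{\mathbb E}F(G,h_t)\ge\bar{\mathbb E}F(G',h_t)-\frac{s\lambda}{2}-\frac{t\log n}{s}.$$

Given $G=g$, the history is generated by the blind order $\omega(g,\cdot)$. Thus (3), applied to $G'$, gives $\bar{\mathbb E}F(G',h_t)=\mathbb P'(v_J(h_t)<\lambda)$. Here $\mathbb P'$ is the true law of the network under the blind order $\omega(g,\cdot)$, with $g$ drawn independently. Optimizing $s$ and using (8),
$$\mathbb P(Q>t+1)\ge\mathbb P'\big(v_J(h_t)<\lambda\big)-\sqrt{2\lambda t\log n}-\lambda(t+1).\tag{9}$$

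Taking $\lambda=e^{-\gamma}/(t\log n)$ proves the first claim. The law $\mathbb P'$ does not depend on $t$, so we may also take $\lambda=1/(t^5\log n)$ and sum (9):
$$\mathbb EQ\ge1+\sum_{t\ge1}\big[\mathbb P'(\tau^->t)-\sqrt2\,t^{-2}-2t^{-4}\big]\ge\mathbb E'\tau^--5.\qquad∎$$

*Proof of Corollary 1.* We have $\log v_J(h_t)=\imath_t-\log m$, and under a blind order the law of $\imath_t$ does not depend on $m$. Taking $\gamma=\sqrt t$ in (1) gives, for every $\epsilon>0$,
$$\max_{\text{blind}}\mathbb P\big(\imath_t\ge(\rho+\epsilon)t\big)-o(1)\le S_t\le\max_{\text{blind}}\mathbb P\big(\imath_t\ge(\rho-\epsilon)t\big)+o(1).\tag{10}$$
Let $\epsilon\to0$. ∎

*Proof of Corollary 2.* Fix a blind order. Let $\theta$ be the victim's type, and let $L^\theta$ and $R^\theta$ be the versions of $L_J(h_t)$ and $R(h_t)$ computed with $\theta$ known. The likelihood ratios $L_J/L^\theta$ and $R/R^\theta$ have mean at most one. Their reciprocals are at most $1/\mathbb P(\theta\mid G_J)$ and $1/\mathbb P(\theta)$, whose means are at most the number of types. Hence $\imath_t=\log(L^\theta/R^\theta)+O_{\mathbb P}(1)$.

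Let $t\alpha_c$ count the distinct groups of kind $c$ that are queried. Given $\theta$, the difference $\log(L^\theta/R^\theta)-t\sum_c\alpha_cI_{\theta,c}$ is a sum of $t$ bounded martingale increments. So $\imath_t/t=\sum_c\alpha_cI_{\theta,c}+o_{\mathbb P}(1)$, uniformly over blind orders.

Equivalent types give the same law of the history, so $\alpha$ is independent of $\theta$ given its equivalence class. With (10), this gives the upper bound wherever the stated formula is continuous in $\rho$.

For the lower bound, query $\lceil\sqrt t\rceil$ groups of each kind. This identifies the equivalence class with probability tending to one. Then use the best $\alpha$ for that class. The formula is monotone in $\rho$ and takes finitely many values, so it has finitely many discontinuities. ∎

### D. Proof of Theorem 4

Fix an attack with $\mathbb EQ<\infty$. By persistence we may assume that it repeats no group. Extend its induced order to all $n$ groups without repetition. Write $Q=\sigma+N$, where $\sigma$ counts GM queries and $N$ counts UID queries. Under $\bar{\mathbb P}$, the responses are i.i.d. with law $W_p$.

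For regular $j$, put
$$\ell_j=\bar a+b_j+2\log\Lambda\le5\Lambda,\qquad z_j(h)=-\ell_j-\log v_j(h).$$
Call $j$ *alive* at $h$ if she is regular, $h$ has length $|h|<t_0$, and $z_j>0$ at $h$ and all its prefixes. Let $\nu$ be the first time at which the victim is not alive. Both $\nu$ and $\sigma$ are stopping times for the filtration generated by $(G,J,h_t)$.

We first show that the scan gives only a bounded advantage before time $\nu$. Let $\mathbb E_0$ refer to the fixed order $1,2,3,\dots$.

**Proposition 1.** *For any deterministic numbers $c_j(t)\in[-1,1]$,*
$$\mathbb E\sum_{t<\nu}c_J(t)\le\mathbb E_0\sum_{t<\nu}c_J(t)+C.$$

*Proof.* Define functions of $G$ by $V_h=0$ when $|h|=t_0$, and otherwise by
$$V_h=\sum_{j\text{ alive at }h}c_j(|h|)v_j(h)+\max_{x\text{ unused}}A_{h,x},\qquad A_{h,x}=\sum_yW_p(y)V_{hxy}.$$
By (3) and backward induction, the left side of the proposition is at most $\mathbb EV_\emptyset$.

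Unrolling the recursion writes $A_{h,x}$ as a maximum, over fixed query trees beginning with $x$, of sums $\sum_j\varphi_j(G_j)$. Here $|\varphi_j|$ is at most $v_j(h)$ times the expected remaining time for which $j$ would stay alive if she were the victim. By Fact 2,
$$|\varphi_j|\le f_j(h):=Cv_j(h)\big(1+z_j(h)\big)\mathbf 1\{j\text{ alive at }h\},$$
with $f_j(h)=0$ when $v_j(h)=0$. This bound depends only on the columns of $G$ that appear in $h$.

Condition on those columns. The remaining parts of the rows are independent, and changing row $j$ changes $A_{h,x}$ by at most $2f_j(h)$. The bounded differences inequality [15] then bounds the conditional moment generating function of the centered $A_{h,x}$ by $\exp\big(\frac{s^2}{2}\sum_jf_j(h)^2\big)$.

The unused columns are exchangeable, so the conditional mean of $A_{h,x}$ is the same for every unused $x$. The usual bound on the maximum of $n$ sub-Gaussian variables gives, for any unused $x'$,
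$$\mathbb E\max_xA_{h,x}\le\mathbb EA_{h,x'}+\mathbb E\Big(2\log n\sum_jf_j(h)^2\Big)^{1/2}.$$
Iterate this along the fixed order and apply Jensen's inequality:
$$\mathbb EV_\emptyset\le\mathbb E_0\sum_{t<\nu}c_J(t)+\sum_{t<t_0}\Big(2\log n\ \bar{\mathbb E}_0\sum_jf_j(h_t)^2\Big)^{1/2}.\tag{11}$$

For a regular class $k$, let $e_k(t)=\mathbb E_0\big[e^{-z_J(h_t)/2}\mathbf 1\{t<\nu\}\mid k_J=k\big]$. In that class $v_j=e^{-z_j}w_k/(k\Lambda^2\log n)$. By (3),
$$\log n\ \bar{\mathbb E}_0\sum_jf_j(h_t)^2\le C\sum_k\frac{w_k^2}{k\Lambda^2}\,e_k(t).$$
The last sum in (11) is therefore at most
$$C\sum_k\frac{w_k}{\Lambda\sqrt k}\sum_{t<t_0}\sqrt{e_k(t)}.$$
It remains to show that the inner sum is at most $C\Lambda\sqrt k$.

By Fact 2, the expected number of times $t<\nu$ with $z_J(h_t)\le i$ is at most $C(1+i)$. Hence $\sum_te_k(t)\le C\sum_{i\ge1}(1+i)e^{-(i-1)/2}\le C$. The set $\mathcal T_k$ has at most $C\Lambda^2k$ elements, so by Cauchy–Schwarz it contributes at most $C\Lambda\sqrt k$.

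For $t\notin\mathcal T_k$, put $\Delta=|It-k^2|>\Lambda^2k$. We have $z_J(h_t)=\eta_J-\ell_J-\imath_t$ and $|\eta_J-\ell_J-k^2|\le2k+5\Lambda\le\Delta/4$. So either $|\imath_t-It|\ge\Delta/2$ or $|z_J(h_t)|\ge\Delta/4$. Since $It\le k^2+\Delta$, Hoeffding's inequality gives
$$e_k(t)\le2e^{-c\Delta^2/(k^2+\Delta)}+e^{-\Delta/8}\le3e^{-c\Lambda^2}.$$
There are at most $t_0\le e^{2\Lambda}$ such times, so they contribute $o(1)$. ∎

Apply Proposition 1 first with $c_j(t)=-1$, and then with
$$c_j(t)=\frac{|I(t+1)-k_j^2|-|It-k_j^2|}{Ik_j}.$$
Under the fixed order, $\nu=\min(\tau,t_0)$ on $\mathcal R$, with $\tau$ as in Fact 3. We obtain
$$\mathbb E\nu\ge\frac{\mathbb E[(\eta_J-\ell_J)^+;\mathcal R]}{I}-C,\qquad \mathbb E\Big[\frac{|I\nu-k_J^2|}{k_J};\mathcal R\Big]\le C\Lambda.\tag{12}$$

The next proposition says that a successful attack must gather enough evidence against every fixed model of the responses.

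**Proposition 2.** *Let $\tilde R$ be any distribution on $\{0,1\}^n$, and use the same symbol for its marginals on prefixes. Put $\tilde v=\pi_JL_J(h_\sigma)/\tilde R(Y^\sigma)$. Then*
$$\mathbb E(-\log\tilde v)^+\le1+2\log(1+\mathbb EN).$$

*Proof.* Fix $G$. The response strings after which the $i$th UID query is made form a prefix-free set. If that query names $j$ at history $h$, it succeeds there with probability at most $\pi_jL_j(h)$. Hence $\mathbb E[\mathbf 1\{N=i\}/\tilde v]\le1$.

It follows that $X=1/(N(N+1)\tilde v)$ has mean at most one. Now use $(-\log\tilde v)^+\le X+2\log(1+N)$ and Jensen's inequality. ∎

We apply this to two models. The first is i.i.d. $W_p$, for which $\tilde v=v_J(h_\sigma)$.

The second has a change point. Let $g_k(s)$ be the distribution on $\{0,\dots,t_0\}$ proportional to $(1+|Is-k^2|/k)^{-2}$, and let $g=\sum_kw_kg_k$. Let $\mathcal Q$ be the set of fractions in $[0,1]$ with denominator at most $r_0$. The model draws $s$ from $g$ and $q$ uniformly from $\mathcal Q$. It then emits $s$ independent symbols from $W_p$ and the rest from $W_q$.

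Let $\xi_1$ and $\xi_2$ be the values of $(-\log\tilde v)^+$ for these two models. The normalizing constant of $g_k$ is at most $Ck$, so
$$-\log g(\nu)\le b_J+\xi_3,\qquad \xi_3=C+2\log\big(1+|I\nu-k_J^2|/k_J\big).\tag{13}$$
By (12) and Jensen's inequality, $\mathbb E[\xi_3;\mathcal R]\le C\log\Lambda$.

*The time after $\nu$.* Let $J$ be regular, and put $r=(\sigma-\nu)^+$ and $\nu'=\min(\nu,\sigma)$. Either $\nu'=0$ or the victim is alive at time $\nu'-1$. With $\zeta$ as in Fact 1, this gives
$$-\log v_J(h_{\nu'})\ge\min(\eta_J,\ \ell_J-i_{\max})\ge a_J+b_J-\zeta-C.\tag{14}$$

If $r\ge r_0$, then $r\ge T(a_J,b_J)$. Suppose instead that $r<r_0$. Let $q\in\mathcal Q$ be the fraction of ones among the victim's bits $U_{\nu+1},\dots,U_{\nu+r}$, with $q$ arbitrary if $r=0$. The first model and (14) give
$$\sum_{\nu<t\le\sigma}\log\frac{W_{U_t}(Y_t)}{W_p(Y_t)}\ge a_J+b_J-\xi_1-\zeta-C.\tag{15}$$
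For the second model, keep only the mixture component $(\nu,q)$:
$$\tilde R(Y^\sigma)\ge\frac{g(\nu)}{|\mathcal Q|}\prod_{t\le\nu'}W_p(Y_t)\prod_{\nu<t\le\sigma}W_q(Y_t).$$
With (13) and (14), this gives
$$\sum_{\nu<t\le\sigma}\log\frac{W_{U_t}(Y_t)}{W_q(Y_t)}\ge a_J-\xi_2-\xi_3-\zeta-C\log\Lambda.\tag{16}$$

To compare these sums with their typical values, define
$$M=\max_{u,y,\ s\le r_0}\Big|\sum_{\nu<t\le\nu+s}\mathbf 1\{U_t=u\}\big(\mathbf 1\{Y_t=y\}-W_u(y)\big)\Big|.$$
This is well defined because $t_0+r_0\le n$. The bit $U_t$ is determined by $(G,J,h_{t-1})$, so each sum is a martingale in $s$. Doob's inequality gives $\mathbb EM\le C\sqrt\Lambda$.

The left side of (15) is at most $rD(q)+CM$. If $u$ occurs among the $r$ bits and $W_u(y)>0$, then $W_u(y)/r_0\le W_q(y)\le1$. So the left side of (16) is at most $rI(q)+CM\log\Lambda$. By (4), in both cases,
$$r\ge T(a_J,b_J)-C\big(\xi_1+\xi_2+\xi_3+\zeta+(M+1)\log\Lambda\big)\quad\text{on }\mathcal R.\tag{17}$$

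*Early success.* If $\sigma<\nu$, the victim's value at time $\sigma$ is at most $\xi_1$ below the level $-\ell_J$. Fact 2 gives
$$\mathbb E(\nu-\sigma)^+\le C(1+\mathbb E\xi_1).\tag{18}$$

Finally, $Q=N+\nu+r-(\nu-\sigma)^+$. Combining (6), (12), (17), (18) and Proposition 2,
$$\mathbb EQ\ge Q^\circ-C\sqrt\Lambda\log\Lambda+\big[\mathbb EN-C\log(1+\mathbb EN)\big].$$
The bracket is bounded below by a constant. ∎

### E. Proof of Corollary 3

For the uniform prior, $a_j=\log\log n$ and $b_j=\frac12\log\log m+o(1)$. Parts 1 and 3 follow from (2), because $\Gamma$ is homogeneous and Lipschitz and $T(a,0)=a/\max_qI(q)$.

For $\pi_j\propto1/j$, we have $\eta_j\ge\log\log m$, so $a_j=\log\log m+O(1)$. Also $w_k\le2k/\log m$, so $b_j\ge\log\log m-\log2$. All classes satisfy $k=O(\sqrt{\log m})$, so $\mathbb Eb_J=H(k_J)+\mathbb E\log k_J\le\log\log m+O(1)$. Hence $\mathbb E|b_J-\log\log m|=O(1)$, and part 2 follows from (2). ∎
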